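\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm, tikz, enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Stable Noncrossing Matchings Beyond Two Parallel Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People are represented by points in the plane, and each has a strict, possibly incomplete, preference list. A matching by noncrossing segments is a \textit{weakly stable noncrossing matching} (WSNM) if every blocking pair crosses one of its segments, and a \textit{strongly stable noncrossing matching} (SSNM) if it has no blocking pair. Ruangwises and Itoh proved that a WSNM always exists when the men and the women lie on two parallel lines. We prove a converse: if a set of men and women in general position admits a WSNM for all preferences, then it has the crossing pattern of two parallel lines after the removal of at most $c$ people, where $c$ is an absolute constant. We also settle the complexity of their question about people on a circle. Deciding whether a WSNM exists and deciding whether an SSNM exists are both NP-complete there, even with two genders. Without genders, both reductions can be carried out on every sufficiently large point set in general position. Finally, we determine the complexity of both problems when the men and the women lie on two intersecting lines, according to how many of the four rays they occupy.
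\end{abstract}

\section{Introduction}
In the stable marriage problem, men and women rank their acceptable partners, and we look for a matching in which no two people would rather be with each other. Gale and Shapley \cite{gale} showed that such a matching always exists. Their model assumes that couples do not get in each other's way.

This assumption fails when a couple stands for a bridge between two cities or a wire between two terminals. The people are then points, the couples are segments, and the segments must not cross. A pair that wants to deviate is subject to the same restriction. Ruangwises and Itoh \cite{ri} therefore called a noncrossing matching \textit{weakly stable} (a WSNM) if each of its blocking pairs crosses a matched segment, and \textit{strongly stable} (an SSNM) if it has no blocking pair at all. They proved that the guarantee of Gale and Shapley survives in one geometry: a WSNM always exists if the men lie on one line and the women on a parallel line.

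This leaves two questions. In which other geometries does the guarantee survive? Where it does not, can we at least find a stable noncrossing matching efficiently when there is one? In this paper, we show that the two-line geometry is essentially the only one with the guarantee, and that the computational problem is already hard on a circle and on two intersecting lines.

\subsection{Related Work}
Without geometric constraints, all stable matchings of a marriage instance with strict lists match the same people \cite{gale2}. In the roommates problem, where there are no genders, a stable matching may not exist \cite{gale}, but Irving \cite{irving} showed how to decide existence in polynomial time. Maffray \cite{maffray} observed that stable matchings are the kernels of certain digraphs. Boros and Gurvich \cite{bg} proved a general existence theorem for kernels, which we use for a few exceptional placements.

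Noncrossing matchings without preferences have been studied in many settings, several of them NP-hard \cite{abu,aloupis}. Aronov et al.\ \cite{aronov} introduced \textit{mutually avoiding} point sets in order to find many pairwise crossing segments. These sets play a central role here.

Ruangwises and Itoh \cite{ri} found a WSNM on two parallel lines in $O(n^2)$ time and posed three problems. Hamada, Miyazaki, and Okamoto \cite{hamada} solved two of them: on two parallel lines, one can find a largest WSNM and decide whether an SSNM exists in polynomial time. They also showed that one version of the SSNM problem becomes NP-complete when ties are allowed. The third problem asks for an algorithm that decides whether roommates on a circle have a WSNM or an SSNM. Hamada et al.\ likewise proposed studying the circle, as well as general position in the plane. We know of no earlier results for either setting.

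\subsection{Our Contribution}
Throughout, preference lists are strict and may be incomplete. We call a set of men and women \textit{safe} if it admits a WSNM for every choice of lists.

First, we prove a converse of the theorem of Ruangwises and Itoh. There is an absolute constant $c$ such that every safe set in general position has the crossing pattern of two parallel lines after at most $c$ people are removed (Theorem \ref{thm:converse}). In convex position, we list the safe sets exactly (Theorem \ref{thm:convex}).

Second, we show that both existence problems are NP-complete on a circle, even with two genders and lists of bounded length. They can be solved in $n^{O(k)}$ time if the circle consists of $k$ single-gender blocks (Theorem \ref{thm:circle}). For roommates, no choice of points in general position helps: the reductions from a formula $\varphi$ can be carried out on \textit{every} such point set whose size exceeds a fixed polynomial in $|\varphi|$ (Theorem \ref{thm:every}).

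Third, we consider men on one line and women on a second line that intersects it, with nobody at the intersection. The complexity depends on how many of the four rays are occupied (Theorem \ref{thm:lines}). Table \ref{tab} summarizes the results for two genders.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Placement} & \textbf{Existence of a WSNM} & \textbf{Existence of an SSNM} \\ \hline
parallel lines, or two rays & guaranteed \cite{ri} & polynomial time \cite{hamada} \\ \hline
three rays & polynomial time & NP-complete \\ \hline
four rays & NP-complete & NP-complete \\ \hline
circle with $k$ blocks & $n^{O(k)}$ time & $n^{O(k)}$ time \\ \hline
circle & NP-complete & NP-complete \\ \hline
\end{tabular}
\caption{Entries without a citation are proved in this paper.}
\label{tab}
\end{table}

\section{Preliminaries}
A \textit{placement} is a set of $n$ points in the plane, called people. In a \textit{marriage placement}, each person is a man or a woman, and only people of opposite genders may be matched. In a \textit{roommates placement}, any two people may be matched. A placement is in \textit{general position} if no three people are collinear. In algorithmic statements, coordinates are rational.

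An \textit{instance} consists of a placement and a strict preference list for each person, written from best to worst. Acceptability is mutual, and a list may be empty. Every marriage instance is also a roommates instance. An acceptable pair $xy$ is an \textit{edge}, and we draw it as a segment. In all placements that we consider, no person lies in the interior of an edge. Two edges \textit{cross} if they have four distinct ends and intersect. An edge $xy$ is a \textit{blocking pair} of a matching $M$ if each of $x$ and $y$ is unmatched or prefers the other to his or her partner in $M$.

\begin{definition}[\cite{ri}]
Let $M$ be a matching in which no two edges cross. It is a \textit{WSNM} if each of its blocking pairs crosses an edge of $M$. It is an \textit{SSNM} if it has no blocking pair.
\end{definition}

\begin{definition}
A marriage placement is \textit{safe} if every instance on it has a WSNM.
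\end{definition}

\begin{definition}
An edge $f$ \textit{dominates} another edge $e$ if they cross, or if they share a person who prefers $f$ to $e$.
\end{definition}

If two edges cross or share a person, then at least one dominates the other. An edge outside a matching $M$ is dominated by no edge of $M$ exactly when it is a blocking pair that crosses no edge of $M$. Hence a set $M$ of edges is a WSNM if and only if every edge $e$ satisfies
\begin{equation} \label{eq}
e \in M \iff \text{no edge of $M$ dominates $e$}.
\end{equation}
Both existence problems clearly belong to NP.

A marriage placement has the \textit{two-line pattern} if its men and its women can be linearly ordered so that, whenever $a<a'$ are men and $w<w'$ are women, the segments $aw'$ and $a'w$ cross, while $aw$ and $a'w'$ do not. Both notions of stability depend only on the lists and on which edges cross. So the theorem of Ruangwises and Itoh \cite{ri}, which allows unequal numbers of men and women, says that every placement with the two-line pattern is safe.

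For three noncollinear points, we write $[xyz]=+1$ if $z$ lies to the left of the directed line from $x$ to $y$, and $[xyz]=-1$ otherwise.

\section{Safe Placements} \label{sec:safe}
\subsection{Outline}
All placements in this section are marriage placements. We first find a configuration of six people that is not safe. We then show that this configuration appears in every placement in general position that is far from the two-line pattern.

\subsection{The Obstruction}
\begin{definition}
Three men $a,p,m$ and three women $w,v,u$ form an \textit{obstruction} if, among the six segments $aw$, $av$, $au$, $pw$, $mw$, and $mu$, the segments $av$ and $pw$ cross and no other two cross. See Fig.\ \ref{fig}.
\end{definition}

\begin{figure}[h]
\centering
\begin{tikzpicture}[man/.style={circle,draw,fill=black,inner sep=1.8pt},
woman/.style={circle,draw,fill=white,inner sep=1.8pt}]
\draw[dotted] (0,0) circle (1.4);
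\node[man,label=180:$a$] (a) at (180:1.4) {};
\node[man,label=120:$p$] (p) at (120:1.4) {};
\node[woman,label=60:$v$] (v) at (60:1.4) {};
\node[woman,label=0:$w$] (w) at (0:1.4) {};
\node[man,label=300:$m$] (m) at (300:1.4) {};
\node[woman,label=240:$u$] (u) at (240:1.4) {};
\draw (a)--(w) (a)--(v) (a)--(u) (p)--(w) (m)--(w) (m)--(u);
\begin{scope}[xshift=7cm,yshift=-1.3cm]
\draw[dotted] (-3.4,0)--(2.4,0) (0,0)--(0,3.1);
\node[man,label=270:$p$] (p2) at (-3,0) {};
\node[man,label=270:$a$] (a2) at (-1.5,0) {};
\node[man,label=270:$m$] (m2) at (2,0) {};
\node[woman,label=45:$u$] (u2) at (0,0.6) {};
\node[woman,label=30:$w$] (w2) at (0,1.6) {};
\node[woman,label=0:$v$] (v2) at (0,2.8) {};
\draw (a2)--(w2) (a2)--(v2) (a2)--(u2) (p2)--(w2) (m2)--(w2) (m2)--(u2);
\end{scope}
\end{tikzpicture}
\caption{An obstruction on a circle and an obstruction on three rays}
\label{fig}
\end{figure}

\begin{lemma} \label{lem:obs}
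An obstruction with the following lists has no WSNM.
\[
\begin{array}{lll}
a: w,v,u \qquad & p: w \qquad & m: u,w \\
w: m,p,a \qquad & v: a \qquad & u: a,m
\end{array}
\]
In particular, a placement that contains an obstruction is not safe.
\end{lemma}

\begin{proof}
Suppose that $M$ is a WSNM. We consider the partner of $w$.

\textbf{Case 1:} $w$ is unmatched. Then $aw$ is not dominated, since it is the first choice of $a$ and crosses nothing.

\textbf{Case 2:} $aw\in M$. Then $mw,av\notin M$, so $pw$ is not dominated.

\textbf{Case 3:} $pw\in M$. Only $mu$ dominates $mw$, so $mu\in M$. Since $aw,av\notin M$, the edge $au$ is not dominated.

\textbf{Case 4:} $mw\in M$. Only $au$ dominates $mu$, so $au\in M$. Since $aw,pw\notin M$, the edge $av$ is not dominated.

In each case an edge outside $M$ is not dominated, contrary to (\ref{eq}). For the last statement, give all other people empty lists.
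\end{proof}

The two crossing edges act like a single person of neither gender who prefers $w$ to $a$. This creates an odd cycle of preferences, as in the roommates counterexample of Gale and Shapley \cite{gale}.

\subsection{Observations}
For the rest of Section \ref{sec:safe}, placements are in general position. A \textit{quadruple} consists of two men and two women. It is \textit{crossed} if two of its four man--woman segments cross, and \textit{open} otherwise.

\begin{lemma} \label{lem:quad}
A quadruple is crossed if and only if the line through its men does not separate its women and the line through its women does not separate its men.
\end{lemma}

\begin{proof}
The condition says that the segment joining the men and the segment joining the women are both sides of the convex hull of the quadruple. This holds exactly when the hull is a quadrilateral whose two diagonals are man--woman segments.
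\end{proof}

Following \cite{aronov}, two point sets are \textit{mutually avoiding} if no line through two points of one set separates two points of the other. We call a placement mutually avoiding if its men and its women are. By Lemma \ref{lem:quad}, this means that it has no open quadruple. In particular, a placement with the two-line pattern is mutually avoiding. The converse is a standard property of mutually avoiding sets. We include a proof because we use the orders later.

\begin{lemma} \label{lem:avoid}
A mutually avoiding placement has the two-line pattern.
\end{lemma}

\begin{proof}
We may assume that there are at least two people of each gender. For men, let $a<a'$ if $[aa'w]=+1$. This does not depend on the woman $w$. The line through $w$ and another woman has all men on one side, so $<$ is the angular order around $w$ within an open half-plane, and is a linear order. Similarly, let $w<w'$ if $[ww'a]=-1$. If $a<a'$ and $w<w'$, then $a,a',w',w$ form a convex quadrilateral in counterclockwise order. Its diagonals are $aw'$ and $a'w$.
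\end{proof}

A pair of a man $a$ and a woman $w$ is a \textit{rim} if there is an open quadruple $\{a,w,m,u\}$ with $m$ and $u$ on the same side of the line $aw$. Every open quadruple contains a rim, because its convex hull has vertices of both genders.

\begin{lemma} \label{lem:rim}
Let $\{a,w,m,u\}$ be an open quadruple, where $a,m$ are the men and $m,u$ lie on the same side of the line $aw$. Suppose that a man $p$ and a woman $v$ lie on the other side, and that $\{a,w,p,v\}$ is crossed. Then these six people form an obstruction.
\end{lemma}

\begin{proof}
The segment $pv$ does not meet the line $aw$, so the crossing in $\{a,w,p,v\}$ is between $av$ and $pw$. No two of $aw$, $au$, $mw$, and $mu$ cross, since their quadruple is open. Finally, the line $aw$ separates the interiors of $av$ and $pw$ from the interiors of $au$, $mw$, and $mu$.
\end{proof}

\subsection{Proof of the Converse}
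A sequence of pairwise disjoint man--woman pairs $(a_1,w_1),(a_2,w_2),\dots$ is \textit{homogeneous} if, for each of the eight choices of letters $x,y,z\in\{a,w\}$, the sign $[x_iy_jz_k]$ is the same for all $i<j<k$.

\begin{lemma} \label{lem:twelve}
A placement with a homogeneous sequence of twelve rims contains an obstruction.
\end{lemma}

\begin{proof}
Let the rims be $(a_1,w_1),\dots,(a_{12},w_{12})$.

\textbf{Case 1:} Some quadruple of these people with four distinct indices is open.

For $r=1,2,3,4$, we may replace the person who has the $r$th smallest index by any person of the same gender whose index lies in $\{3r-2,3r-1,3r\}$. By homogeneity, the new quadruple has the same orientations as the old one, so it is open by Lemma \ref{lem:quad}. Choose a man--woman side of the convex hull of the old quadruple. Keep all three replacements for each of its two ends, and one replacement for each of the other two people. We obtain a set $A$ of three men, a set $W$ of three women, a man $m$, and a woman $u$ with the following property. For all $a\in A$ and $w\in W$, the quadruple $\{a,w,m,u\}$ is open, and $m,u$ lie on one fixed side of the directed line from $a$ to $w$, say the left.

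Since $K_{3,3}$ is not planar, there are $a,a'\in A$ and $w,w'\in W$ such that $aw'$ crosses $a'w$. The points $a,w,w',a'$ form a convex quadrilateral in this order. It lies to the left of one of the directed lines from $a$ to $w$ and from $a'$ to $w'$, and to the right of the other. By symmetry, assume that it lies to the right of the first. Lemma \ref{lem:rim} applies with $p=a'$ and $v=w'$.

\textbf{Case 2:} Every quadruple of these people with four distinct indices is crossed.

By Lemma \ref{lem:quad}, we have $[a_2a_4w_1]=[a_2a_4w_3]=[a_2a_4w_5]$. Call this sign $s$. By homogeneity,
\begin{equation} \label{eq2}
[a_ia_jw_k]=s \quad \text{whenever } i<j \text{ and } k\notin\{i,j\}.
\end{equation}
We claim that for $i\in\{5,6\}$, we have $[a_ia_{i+1}w_k]=s$ for \textit{all} $k$. Let
\[
d=a_{i+1}-a_i, \qquad d_1=a_i-a_{i-1}, \qquad d_2=a_{i+2}-a_i .
\]
The determinants $\det(d_1,d)$, $\det(d,d_2)$, and $\det(d_1,d_2)$ have the signs $[a_{i-1}a_ia_{i+1}]$, $[a_ia_{i+1}a_{i+2}]$, and $[a_{i-1}a_ia_{i+2}]$, which are equal. By Cramer's rule, $d=\lambda d_1+\mu d_2$ with $\lambda,\mu>0$. By (\ref{eq2}), both $\det(d_1,w_{i+1}-a_i)$ and $\det(d_2,w_{i+1}-a_i)$ have sign $s$. Hence so does $\det(d,w_{i+1}-a_i)$. This proves the claim for $k=i+1$, and the same argument with the order of the indices reversed proves it for $k=i$. Exchanging the genders, we also get a sign $t$ such that $[w_iw_{i+1}a_k]=t$ for $i\in\{5,6\}$ and all $k$.

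Since $(a_6,w_6)$ is a rim, the placement has an open quadruple $\{a_6,w_6,m,u\}$ with $m,u$ on one side of the line $a_6w_6$. From $[a_5a_6w_6]=[a_6a_7w_6]$, we see that $a_5$ and $a_7$ lie on opposite sides of this line. The same holds for $w_5$ and $w_7$. So we can choose $p\in\{a_5,a_7\}$ and $v\in\{w_5,w_7\}$ on the side opposite to $m$ and $u$. By the claim, the line $a_6p$ does not separate $w_6$ from $v$, and the line $w_6v$ does not separate $a_6$ from $p$. Thus $\{a_6,w_6,p,v\}$ is crossed, and Lemma \ref{lem:rim} applies.
\end{proof}

\begin{theorem} \label{thm:converse}
There is an absolute constant $c$ such that the following holds for every marriage placement in general position. If the placement is mutually avoiding, then it is safe. If it is safe, then one can remove at most $c$ people so that the rest is mutually avoiding, and therefore has the two-line pattern.
\end{theorem}

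\begin{proof}
The first statement follows from Lemma \ref{lem:avoid} and \cite{ri}. For the second, Ramsey's theorem \cite{ramsey} gives a number $R$ such that every coloring of the triples of an $R$-element set with $2^8$ colors has a monochromatic subset of size twelve. Thus every sequence of $R$ pairwise disjoint rims has a homogeneous subsequence of length twelve. By Lemmas \ref{lem:obs} and \ref{lem:twelve}, a maximal family of pairwise disjoint rims in a safe placement has fewer than $R$ members. Its people meet every rim, and hence every open quadruple. We remove them and take $c=2R$.
\end{proof}

\subsection{Convex Position}
In convex position, we can identify all the exceptions. A \textit{block} is a maximal run of people of the same gender in the cyclic order.

We use the theorem of Boros and Gurvich \cite{bg}. Let $D$ be a digraph whose underlying graph is perfect, and suppose that no clique contains a directed cycle consisting of one-way arcs. Then $D$ has a \textit{kernel}, that is, an independent set to which every other vertex sends an arc.

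\begin{theorem} \label{thm:convex}
A marriage placement in convex position is safe if and only if it has at most two men, or has at most two women, or has exactly two blocks, or consists of six people of alternating genders.
\end{theorem}

\begin{proof}
Suppose that none of the conditions holds. We look for people $a,p,v,w,m,u$ in this cyclic order, clockwise or counterclockwise, with $a,p,m$ men and $v,w,u$ women. They form an obstruction, as in Fig.\ \ref{fig}. If there are four blocks, then some block of men and some block of women have at least two members each. These blocks are adjacent. We take two people from each of them and one from each of the other two. If there are at least six blocks, we take six people of alternating genders and any seventh person, who by symmetry is a man. Their genders read MMWMWMW in cyclic order, and we drop the fourth.

Conversely, a placement with two blocks is mutually avoiding, so it is safe. In the remaining cases, fix an instance. Let $D$ be the digraph on its edges with an arc from $e$ to $f$ whenever $f$ dominates $e$. The kernels of $D$ are the WSNMs, and each one-way arc joins two edges that share a person. Suppose that a clique contains a directed cycle of one-way arcs, and take a shortest one. Two consecutive arcs cannot arise at the same person, as preferences are transitive. So the edges on this cycle form a closed trail of people, and the clique contains all edges of some cycle of people. It remains to rule this out and to check perfection.

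\textbf{Case 1:} There are at most two people of some gender.

The underlying graph of $D$ is covered by two cliques, so it is the complement of a bipartite graph and is perfect. A cycle of people has length four. It lies in a clique only if both of its pairs of opposite edges cross, which is impossible for four points.

\textbf{Case 2:} The people are $1,\dots,6$ in cyclic order, with alternating genders.

Two edges are nonadjacent in $D$ exactly when both belong to one of the matchings
\[
\{12,34,56\},\quad \{23,45,61\},\qquad \{14,23,56\},\quad \{25,34,61\},\quad \{36,45,12\}.
\]
Each edge belongs to at most one of the first two and to exactly one of the last three. So the underlying graph of $D$ is the complement of the line graph of a bipartite graph, and is perfect. Its cliques have at most three members, whereas a cycle of people has at least four edges.
\end{proof}

\begin{remark}
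Case 1 does not use convexity. Every placement in general position with two men is therefore safe, which shows that Theorem \ref{thm:converse} is false with $c=0$.
\end{remark}

\section{The Circle and Arbitrary Point Sets}
\subsection{Outline}
We reduce from the satisfiability of a CNF formula $\varphi$ in which every clause has three distinct variables and every variable occurs at most four times. Tovey \cite{tovey} proved this problem NP-complete.

Our instances are marriage instances with $O(|\varphi|)$ people. The people are divided into \textit{gadgets}, each of which is a sequence of at most 32 people. An edge within a gadget is \textit{internal}, and an edge between two gadgets is a \textit{link}. An internal edge \textit{covers} the people who lie strictly between its ends in the sequence. We call a placement of the people \textit{faithful} if it satisfies the following two conditions.
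\begin{enumerate}[label=(F\arabic*)]
\item Two internal edges cross if and only if they belong to the same gadget and their four ends alternate in its sequence.
\item A link crosses an internal edge if and only if that edge covers an end of the link.
\end{enumerate}
Placing the gadgets one after another in convex position is faithful. We will ensure that no link can be used in a solution, so crossings between links do not matter.

\subsection{Reduction for Weak Stability} \label{sec:weak}
A \textit{free edge} joins a man and a woman who accept only each other. In a sequence, we mark both of its ends by the name of the edge.

The gadget of a variable $x$ has two crossing free edges $e_x$ and $e_{\bar x}$. Its sequence is
\[
e_x,\ Y_x,\ e_{\bar x},\ e_x,\ Y_{\bar x},\ e_{\bar x},
\]
where $Y_\ell$ consists of one woman for each occurrence of the literal $\ell$. The women of $Y_\ell$ are covered only by $e_\ell$.

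A \textit{guard} is a sequence of eight people
\[
r,\ m,\ z,\ u,\ a,\ p,\ v,\ w .
\]
The people $m,u,a,p,v,w$ have the lists of Lemma \ref{lem:obs}, and they form an obstruction by (F1). The man $r$ and the woman $z$ are joined by an edge, which crosses $mu$ and $mw$.

The gadget of a clause $\ell_1\vee\ell_2\vee\ell_3$ has three guards $G_1,G_2,G_3$ and four free edges $\alpha,\beta,\gamma,\delta$. Its sequence is
\[
\gamma,\ \alpha,\ G_1,\ \beta,\ \alpha,\ G_2,\ \delta,\ \gamma,\ G_3,\ \delta,\ \beta .
\]
The crossing pairs of free edges are $\{\alpha,\beta\}$, $\{\beta,\gamma\}$, and $\{\gamma,\delta\}$. The guard $G_1$ is covered by $\alpha$ and $\gamma$, the guard $G_2$ by $\beta$ and $\gamma$, and the guard $G_3$ by $\beta$ and $\delta$. A noncrossing set of these edges cannot cover all three guards: if it contains $\beta$ it misses $G_1$, if it contains $\gamma$ it misses $G_3$, and otherwise it misses $G_2$. On the other hand, $\{\beta,\delta\}$, $\{\alpha,\delta\}$, and $\{\alpha,\gamma\}$ are maximal noncrossing sets that miss only $G_1$, $G_2$, and $G_3$, respectively.

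Finally, a link joins the man $r$ of $G_i$ to the woman $y\in Y_{\ell_i}$ for this occurrence. The list of $r$ is $(y,z)$, and $y$ and $z$ accept only $r$. Since $r$ comes first in his guard, no edge of a guard crosses an edge outside that guard.

\begin{lemma} \label{lem:weak}
In every faithful placement, this instance has a WSNM if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $M$ be a WSNM. In a guard, $rz$ is the only edge outside the obstruction that dominates an edge of the obstruction. If $rz\notin M$, then by (\ref{eq}) the restriction of $M$ to the obstruction is a WSNM of it, contrary to Lemma \ref{lem:obs}. So $rz\in M$ in every guard, and $M$ contains no link. A link is the first choice of both of its ends, so it must cross an edge of $M$, which is necessarily a free edge.

Set $x$ to true if and only if $e_x\in M$. Then $e_\ell\in M$ implies that $\ell$ is true. In each clause, some guard $G_i$ is not covered by a free edge of $M$. Its link must then cross $e_{\ell_i}\in M$, so the clause is satisfied.

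Conversely, fix a satisfying assignment. Take $e_\ell$ for each true literal $\ell$, and take $rz$, $pw$, and $au$ in each guard. In each clause, choose a true literal $\ell_i$ and take the two free edges that miss only $G_i$. This is a noncrossing matching. Every link and every unused free edge crosses one of its edges. In each guard, $rz$ dominates $mu$ and $mw$, and $pw$ dominates $av$ and $aw$. So the matching is a WSNM.
\end{proof}

\subsection{Reduction for Strong Stability} \label{sec:strong}
We describe this reduction abstractly, because we use it again in Section \ref{sec:lines}. A person is \textit{content} in a matching if he or she is matched to someone other than the last entry of his or her list.

\begin{definition}
A \textit{selector} is a marriage instance with some distinguished people, called \textit{ports}, that has the following properties.
\begin{enumerate}
\item There are equally many men and women, the men have distinct first choices, and every list has at least two entries.
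\item No SSNM makes all ports content.
\item For each port, some SSNM makes all the other ports content.
\end{enumerate}
Its \textit{type} lists the genders of its ports.
\end{definition}

The links in the next lemma serve only as potential blocking pairs. This device is familiar from the construction of Irving and Leather \cite{leather}.

\begin{lemma} \label{lem:strong}
Fix selectors of types WW, MM, and MMW. From $\varphi$, one can construct in polynomial time an instance consisting of $O(|\varphi|)$ copies of these selectors and some links, with the following property. If the crossings within each copy are those of its selector, and internal edges of different copies do not cross, then the instance has an SSNM if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
For each variable $x$, take a WW selector and name its ports $x$ and $\bar x$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take an MMW selector with ports $p_1,p_2,q$, where $q$ is the woman, and an MM selector with ports $r_1,r_2$. Add the links
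\[
p_1\ell_1,\qquad p_2\ell_2,\qquad r_1q,\qquad r_2\ell_3 .
\]
Each port ranks its links, in any order, immediately before the last entry of its list.

The first choices of the men form a perfect matching, which is stable. All stable matchings match the same people \cite{gale2}, so all are perfect. The women of an MM selector have no links, so in a perfect matching they take all the men of their selector. The women of an MMW selector must then also take all the men of theirs. Hence no stable matching uses a link. A link then blocks exactly when neither of its ends is content. So the SSNMs of the instance are the unions of SSNMs of the copies in which every link has a content end.

Given such a union, set $x$ to true if and only if the port $x$ is content. Then every literal with a content port is true. In each clause, one of $p_1,p_2,q$ is not content. If it is $p_i$, then $\ell_i$ is content. If it is $q$, then $r_1$ is content, so $r_2$ is not, and so $\ell_3$ is content. Thus $\varphi$ is satisfied.

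Conversely, given a satisfying assignment, make the port of each true literal content. In each clause, choose a true literal. Make $p_2,q,r_2$ content if it is $\ell_1$, make $p_1,q,r_2$ content if it is $\ell_2$, and make $p_1,p_2,r_1$ content if it is $\ell_3$. Then every link has a content end.
\end{proof}

We build selectors as follows. Let $M_1,\dots,M_h$, with $h\in\{2,3\}$, be perfect matchings of the same men and women such that $M_1\cap M_h=\emptyset$. Their \textit{stack} is the instance in which each man ranks his partners in the order $M_1,\dots,M_h$ and each woman ranks hers in the reverse order. A partner can be repeated only consecutively, and is listed once. Each $M_i$ is stable in the stack: an edge of $M_j\setminus M_i$ is worse than $M_i$ for its woman if $j<i$, and for its man if $j>i$. A \textit{rotor} is the stack of the two perfect matchings of two men and two women. We may take either matching as $M_1$, so we can choose which of the two makes a given person content.

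\begin{lemma} \label{lem:selcircle}
There are selectors of types WW, MM, and MMW in convex position, each with at most twelve people.
\end{lemma}

\begin{proof}
We number the people in cyclic order and let the odd ones be the men.

For two ports, take a rotor with the matchings $\{(1,2),(5,6)\}$ and $\{(1,6),(2,5)\}$, and a rotor with the matchings $\{(3,4),(7,8)\}$ and $\{(3,8),(4,7)\}$. Of the four combinations, only the one that uses the second matching of both rotors has a crossing. Choose a port of the required gender in each rotor, and let it be content in the second matching.

For three ports, take the stack of
\begin{align*}
M_1&=\{(1,2),(3,4),(7,8),(9,10)\},\\
M_2&=\{(1,10),(2,9),(3,8),(4,7)\},\\
M_3&=\{(1,4),(2,3),(7,10),(8,9)\}
\end{align*}
together with the stack of $N_1=\{(5,12),(6,11)\}$ and $N_2=\{(5,6),(11,12)\}$. The ports are the men 1 and 5 and the woman 2. The matchings $M_1\cup N_1$, $M_2\cup N_2$, and $M_3\cup N_1$ are SSNMs. They make the ports $\{1,5\}$, $\{1,2\}$, and $\{2,5\}$ content, respectively. If 1 and 5 are both content in a noncrossing matching, then it contains $(5,12)$, which crosses $(1,10)$. So it contains $(1,2)$, and 2 has her last choice.
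\end{proof}

With these selectors as gadgets, the hypothesis of Lemma \ref{lem:strong} is exactly (F1).

\subsection{Convex Position}
\begin{lemma} \label{lem:blocks}
For a marriage instance in convex position with $k$ blocks, the existence of a WSNM and the existence of an SSNM can be decided in $n^{O(k)}$ time.
\end{lemma}

\begin{proof}
Number the people $1,\dots,n$ in cyclic order, starting at the beginning of a block.

For weak stability, add a free edge between two new people $0$ and $n+1$. Call an edge $(i,j)$ with $i<j$ \textit{good} if the instance restricted to $\{i,\dots,j\}$ has a WSNM containing it. We must decide whether $(0,n+1)$ is good.

Let $M$ be a noncrossing matching on $\{i,\dots,j\}$ that contains $(i,j)$. Its \textit{children} are the outermost edges of $M\setminus\{(i,j)\}$. They span disjoint intervals, each containing a change of gender, so there are fewer than $k$ of them. Call a person \textit{exposed} if he or she does not lie strictly inside the interval of a child. An edge with an unexposed end either crosses a child or lies within the interval of a child. In the latter case, only edges of $M$ in that interval can dominate it. An edge with two exposed ends crosses no edge of $M$. Hence $M$ is a WSNM if and only if its restriction to the interval of each child is a WSNM there and no two exposed people form a blocking pair. The second condition depends only on $(i,j)$ and the children. So we can find all good edges in order of increasing $j-i$, trying every set of fewer than $k$ good edges as children.

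For strong stability, we extend an argument from \cite{hamada}. Compute a stable matching, and let $S$ be the set of matched people. Every SSNM is a noncrossing perfect matching of $S$ \cite{gale2}. Like a sequence of parentheses, it is determined by which people are the left ends of their edges. A left end immediately followed in $S$ by a right end is matched to it, so the two lie in different blocks. Thus in each block all right ends precede all left ends. This leaves at most $(n+1)^k$ candidates, and we test each of them.
\end{proof}

\begin{theorem} \label{thm:circle}
For instances on a circle, deciding whether a WSNM exists and deciding whether an SSNM exists are both NP-complete. This holds even for marriage instances whose lists have length at most three and at most six, respectively. For marriage instances with $k$ blocks, both problems can be solved in $n^{O(k)}$ time.
\end{theorem}

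\begin{proof}
Place the gadgets one after another on the circle and apply Lemmas \ref{lem:weak}--\ref{lem:selcircle}. In the second reduction, the longest lists belong to the ports of literals, which have two internal edges and at most four links. The last statement is Lemma \ref{lem:blocks}.
\end{proof}

\begin{remark}
A convex marriage placement with at least $2N$ blocks contains every sequence of $N$ genders as a subsequence. So both reductions can be carried out on every convex marriage placement whose number of blocks exceeds a suitable constant times $|\varphi|$.
\end{remark}

\subsection{Arbitrary Point Sets}
A set of $n$ points in general position may have only $O(\log n)$ points in convex position, so Theorem \ref{thm:circle} does not transfer to it directly. We show that a set without a large convex subset allows a faithful placement of another kind.

We use two known results. Aronov et al.\ \cite{aronov} proved that any $n$ points in general position contain two mutually avoiding sets, each of size at least $\sqrt{n/12}$, and their construction takes polynomial time. Erd\H{o}s and Szekeres \cite{es} proved that any $\binom{k+l-4}{k-2}+1$ points in general position with distinct first coordinates contain a $k$-\textit{cup} or an $l$-\textit{cap}, that is, $k$ points on the graph of a convex function or $l$ points on the graph of a concave function. A largest cup and a largest cap can be found in polynomial time by dynamic programming over their last two points.

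\begin{theorem} \label{thm:every}
There are a constant $C$ and a polynomial-time algorithm with the following property. Given $\varphi$ and any set $P$ of at least $C|\varphi|^{62}$ points in general position, the algorithm constructs two roommates instances on $P$. The first has a WSNM if and only if $\varphi$ is satisfiable, and the second has an SSNM if and only if $\varphi$ is satisfiable.
\end{theorem}

\begin{proof}
Let $N=O(|\varphi|)$ bound the number of people in the instances of Sections \ref{sec:weak} and \ref{sec:strong}. It suffices to place the first instance on points of $P$ faithfully, and the second so that (F1) holds. The unused points get empty lists.

Let $K=\binom{N+28}{30}+1=O(N^{30})$. For a suitable $C$, we have $|P|\geq 12(NK)^2$, so we can find mutually avoiding sets $A,B\subseteq P$ of size $NK$. As in the proof of Lemma \ref{lem:avoid}, every $b\in B$ sees $A$ within an open half-plane and in the same angular order, and vice versa. Cut each of these two orders into $N$ runs of $K$ consecutive points.

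Fix $b\in B$, and choose affine coordinates in which $b$ is the origin and $A$ lies in the half-plane $y>0$. The map $(x,y)\mapsto(x/y,1/y)$ preserves segments in this half-plane and turns the angular order into the order by first coordinate. Hence each run of $A$ contains the preimage of an $N$-cap or of a 32-cup. The preimage of a cap is in convex position. In the preimage $t_1,\dots,t_{32}$ of a cup, each $t_j$ lies beyond the segment $t_it_k$ as seen from $b$ whenever $i<j<k$. So $b,t_1,\dots,t_{32}$ is a convex polygon. This remains true for every $b\in B$, since the signs $[t_it_jb]$ do not depend on $b$. We treat the runs of $B$ in the same way.

\textbf{Case 1:} Some run yields an $N$-cap.

Then $P$ has $N$ points in convex position, and we place the gadgets on them one after another.

\textbf{Case 2:} Every run yields a 32-cup.

Place each gadget, in order, on the cup of a run of its own. For the first instance, use runs of $A$ for the variables and runs of $B$ for the clauses. Each gadget is in convex position. Two gadgets in $A$ lie in disjoint angular sectors around any point of $B$, and vice versa. A segment within $A$ does not meet a segment within $B$, since the sets are mutually avoiding. This proves (F1).

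In the first instance, every link joins a point $a\in A$ to a point $b\in B$. The gadget of $a$ forms a convex polygon with $b$, so the link crosses exactly those edges of this gadget that cover $a$. Any other gadget in $A$ lies on one side of the line $ab$. The same argument applies in $B$, which proves (F2).
\end{proof}

\begin{remark}
Fix any sequence of point sets $P_1,P_2,\dots$ in general position such that $P_n$ has $n$ points and can be computed in time polynomial in $n$. By Theorem \ref{thm:every}, both roommates problems remain NP-complete when the placement must be one of these sets.
\end{remark}

\section{Two Intersecting Lines} \label{sec:lines}
\subsection{Outline}
Suppose that the men lie on one line and the women on another, that both genders are present, and that the lines meet at an unoccupied point $o$. We order the people on each of the four rays by their distance from $o$. Edges in different quadrants do not cross. Two edges in the same quadrant cross exactly when their ends appear in opposite orders on the two rays.

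If only two rays are occupied, then the placement has the two-line pattern, and the results of \cite{ri,hamada} apply. With three rays, Fig.\ \ref{fig} shows that a WSNM may not exist, but we can still search for one by sweeping outward from $o$. With four rays, a path of edges can wind around $o$ any number of times, and this makes room for a planar formula.

\subsection{Three Rays}
By symmetry, assume that the women $w_1,w_2,\dots$ lie on one ray, and that the men lie on a \textit{left} ray and a \textit{right} ray. An edge is on the same side as its man.

\begin{lemma} \label{lem:sweep}
On three rays, the existence of a WSNM can be decided in polynomial time.
\end{lemma}

\begin{proof}
For a noncrossing matching $M$, the \textit{view} of $w_j$ records five edges of $M$, any of which may be absent. These are her own edge and, on each side, the nearest edge at an earlier woman and the nearest edge at a later woman. Suppose that an edge $e$ at $w_j$ is dominated by an edge $f\in M$ outside the view. Then $f$ crosses $e$ or shares its man. The edge of the view on the same side and in the same direction as $f$ has its woman between $w_j$ and the woman of $f$. It is disjoint from $f$, so it crosses $e$. Thus an edge at $w_j$ is dominated by $M$ if and only if it is dominated by her view.

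There are polynomially many candidate views. Call a candidate for $w_j$ \textit{admissible} if its edges form a noncrossing matching and dominate all other edges at $w_j$. Call candidates for $w_j$ and $w_{j+1}$ \textit{consistent} if the following two conditions hold on each side. The earlier edge of $w_{j+1}$ is the own edge of $w_j$ if that edge is on this side, and is the earlier edge of $w_j$ otherwise. The later edge of $w_j$ is the own edge of $w_{j+1}$ if that edge is on this side, and is the later edge of $w_{j+1}$ otherwise.

The views of a WSNM are admissible and consecutive ones are consistent. Conversely, take such a sequence of candidates, and let $M$ consist of their own edges. By consistency, the candidates record the nearest edges of $M$ correctly. Any two consecutive edges of $M$ on one side appear in a common candidate, so $M$ is a noncrossing matching. By admissibility, it is a WSNM. Finding such a sequence is a path problem in a graph of polynomial size.
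\end{proof}

\begin{lemma} \label{lem:selrays}
On three rays, deciding whether an SSNM exists is NP-hard.
\end{lemma}

\begin{proof}
We construct the selectors for Lemma \ref{lem:strong}. Their copies are placed one after another on each ray, so that internal edges of different copies do not cross. Within a selector, let the left men be $l_1,l_2,\dots$, the right men be $r_1,r_2,\dots$, and the women be $1,2,\dots$. We write a perfect matching as the partners of the left men followed by the partners of the right men. It is noncrossing exactly when both sequences increase.

For two ports, take a rotor on $l_1,r_1$ and the women $1,3$, and a rotor on $l_2,r_2$ and the women $2,4$. The only noncrossing combinations are $(1,2;3,4)$ and $(3,4;1,2)$. Choose a port of the required gender in each rotor. Let one be content in the first combination and the other in the second.

For three ports, consider the matchings
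\begin{align*}
M_1\cup N_1&=(1,3,4,7;\ 2,5,6,8),\\
M_2\cup N_2&=(4,6,7,8;\ 1,2,3,5),\\
M_3\cup N_1&=(2,3,5,8;\ 1,4,6,7).
\end{align*}
Here $N_1,N_2$ match $l_2,r_3$ with the women $3,6$, and $M_1,M_2,M_3$ match the other twelve people. Take the stack of $M_1,M_2,M_3$ and the stack of $N_1,N_2$. The ports are $l_1$, $l_2$, and the woman 1. The three displayed matchings are SSNMs, and they make $\{l_1,l_2\}$, $\{l_1,1\}$, and $\{l_2,1\}$ content, respectively. If $l_1$ and $l_2$ are both content in a noncrossing matching, then $l_2$ is matched to 3. So $l_1$ is matched to 1 rather than 4, and the woman 1 has her last choice.
\end{proof}

\subsection{Four Rays}
In a \textit{layered instance}, the people are divided into linearly ordered layers $L_0,L_1,\dots$, with men in the even layers and women in the odd layers. Every edge joins two consecutive layers. Two edges cross exactly when they join the same two layers and their ends appear in opposite orders.

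Every layered instance can be placed on two intersecting lines. Number the rays $0,1,2,3$ cyclically, and put $L_j$ in order on ray $j \bmod 4$, at distances strictly between $j$ and $j+1$ from $o$. Edges between different pairs of layers do not cross, so the crossings are the required ones. Winding layers around a few lines in this way is a standard device in graph drawing \cite{flw}.

\begin{lemma} \label{lem:layer}
Deciding whether a layered instance has a WSNM is NP-hard.
\end{lemma}

\begin{proof}
Satisfiability is NP-complete for formulas with a planar incidence graph in which each clause has two or three literals and each variable occurs in exactly three clauses \cite{dahlhaus}. Take such an incidence graph. For each clause $C$, add a new triangle and join one of its vertices $C^*$ to $C$. The resulting graph is planar and has maximum degree at most four. So we can draw it in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths \cite{valiant}. Scale the drawing by a factor of ten.

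The grid points on the drawing are the people, and its unit segments are the edges. Put the point $(x,y)$ in layer $x+y$, and order each layer by $x$. Going up one layer, an edge increases $x$ by 0 or 1, so no two edges cross.

We divide the edges into directed \textit{wires}: one from each variable to each of its clauses, one from each $C$ to $C^*$, and a closed one from each $C^*$ around its triangle. Each wire begins with ten collinear edges. Each person ranks incoming edges, in any order, above outgoing edges. We now make two kinds of local changes. In each of them, the people involved are consecutive in two adjacent layers and have no other edges between these layers, so only the crossings that we mention are created.

\textbf{Variables.} Let $b$ be the person at a variable. Two of the three neighbors of $b$, say $u_1<u_2$, lie in one layer, and the third, $d$, lies in another. Insert $q_1<q_2$ immediately after $b$, and insert $q$ immediately after $u_2$. Replace $bu_1$ and $bu_2$ by $q_1u_1$ and $q_2u_2$, which become the first edges of their wires. Add the edge $bq$, which crosses both of them, and let $b$ prefer $q$ to $d$. On these four edges, (\ref{eq}) has exactly two solutions: $M$ contains either $bq$ alone or all three first edges $q_1u_1$, $q_2u_2$, and $bd$. We call the variable true in the second case.

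\textbf{Inverters.} Apart from the first and last edges of a wire, an edge belongs to $M$ exactly when its predecessor does not. In particular, the sixth edge is in $M$ exactly when the fourth is. We can reverse this with the crossing part of the obstruction. Let the fifth edge run from $w$ to $a$, whatever their genders. Insert $p$ immediately after $a$ and $v$ immediately after $w$, and add the crossing edges $pw$ and $av$. Let $w$ rank the fourth edge, $pw$, and $aw$ in this order. Let $a$ rank $aw$, $av$, and the sixth edge in this order.

If the fourth edge is in $M$, then (\ref{eq}) gives $pw,aw\notin M$ and $av\in M$, so the sixth edge is not in $M$. If the fourth edge is not in $M$, then $aw$ or $pw$ is in $M$, so $av\notin M$. It follows that $pw\in M$ and $aw\notin M$, and the sixth edge is in $M$. In both cases, these values do satisfy (\ref{eq}).

\textbf{Assembly.} Say that a wire \textit{delivers} if its second-to-last edge is not in $M$. By (\ref{eq}), the person $C$ or $C^*$ is matched along the most preferred incoming wire that delivers, if there is one. The edge leaving this person is in $M$ exactly when no incoming wire delivers. By inserting an inverter into a wire or not, we can arrange the following.
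\begin{enumerate}
\item The wire from a variable to a clause delivers exactly when its literal is true.
\item The wire from $C$ to $C^*$ delivers exactly when its first edge is not in $M$, that is, when $C$ is satisfied.
\item The closed wire at $C^*$ delivers exactly when its first edge $e_C$ is in $M$.
\end{enumerate}
If $C$ is not satisfied, then the condition at $C^*$ says that $e_C\in M$ if and only if $e_C\notin M$. So every WSNM gives a satisfying assignment. Conversely, given a satisfying assignment, choose the corresponding solution at each variable, leave every $e_C$ out of $M$, and propagate along the wires. The resulting set satisfies (\ref{eq}) at every edge, so it is a WSNM.
\end{proof}

The hardness in Lemma \ref{lem:selrays} extends to four rays by adding a person with an empty list. Together with Lemmas \ref{lem:sweep} and \ref{lem:layer}, this gives the following theorem, whose first part is due to \cite{ri,hamada}.

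\begin{theorem} \label{thm:lines}
Consider marriage instances in which the men lie on one line and the women on another, both genders are present, and the lines meet at an unoccupied point.
\begin{enumerate}
\item With two occupied rays, a WSNM always exists, and the existence of an SSNM can be decided in polynomial time.
\item With three occupied rays, a WSNM may not exist, but its existence can be decided in polynomial time. Deciding whether an SSNM exists is NP-complete.
\item With four occupied rays, both existence problems are NP-complete.
\end{enumerate}
\end{theorem}

\section{Discussion}
We have shown that a placement in general position can guarantee a WSNM only if it has the two-line pattern up to a bounded number of people. We have also shown that deciding existence is NP-complete on a circle and on two intersecting lines.

The constant in Theorem \ref{thm:converse} comes from Ramsey's theorem and is very large, and we have listed the safe placements exactly only in convex position. There, a placement is safe if and only if it contains no obstruction. We do not know whether the same holds for all placements in general position. If it does, then safety can be tested by examining six people at a time.

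Our negative results use incomplete lists. Appending unwanted partners to the lists does not obviously preserve them for weak stability, because a new edge can enter the matching and cross a blocking pair. It remains open which placements guarantee a WSNM when all lists must be complete. Another open question is whether the running time for $k$ blocks can be improved to $f(k)\,n^{O(1)}$.

\end{document}
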